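# FIXED-TIME CONVEX OPTIMIZATION BY FORCE-LIMITED SECOND-ORDER DYNAMICS, WITHOUT GROWTH CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a double integrator in $\mathbb R^d$ that starts at rest and measures, without noise, the direction of a subgradient at its current position. We construct a sampled feedback with force at most $U$ that brings it to rest at an exact minimizer of every convex function having a minimizer within distance $R$, in time $O\big((d\log 2d)^{3/4}\sqrt{R/U}\big)$. No smoothness, strong convexity or Łojasiewicz inequality is assumed. Every causal controller needs time of order $d^{3/4}\sqrt{R/U}$ in the worst case. If the distance $s$ to the minimizers is unknown and the force may grow like a nondecreasing function $\Gamma(s)$, a settling time independent of both the objective and the initial position is possible if and only if $\int_1^\infty (s\Gamma(s))^{-1/2}ds<\infty$. The results extend to integrator chains, continuous quasiconvex functions and continuous monotone equations. They rest on a cutting-plane method whose steps, when sorted by length, decay geometrically at a rate depending only on $d$. Sampling rate, memory and computation are not restricted.

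**Keywords.** Bounded control; Convex optimization; Cutting-plane methods; Fixed-time convergence; Second-order dynamics.

## 1. INTRODUCTION

A dynamical system can reach the solution of an optimization problem exactly, after a finite time. Finite-time stability [4] and its uniform version, fixed-time stability [22], have therefore become design tools in continuous-time optimization. For example, normalized gradient flows settle in finite time on strongly convex functions [9], and rescaled gradient flows settle in fixed time under the Polyak–Łojasiewicz (PL) inequality [12].

Second-order dynamics are harder to treat, since the velocity has to vanish at the moment the unknown minimizer is reached. Fixed-time flows with momentum were proposed under strong convexity in [7] and under the PL inequality in [3]. Nguyen, Eberhard, Yu and Li [21] introduced time-varying coefficients and studied well-posedness, for twice differentiable strongly convex functions with Lipschitz gradient. More recently, finite-time inertial dynamics have been obtained under gradient dominance [25] and for degenerate minima with power-type growth [24]. In all of these results the settling time is controlled through a growth condition on the objective, and the bound deteriorates with the constants in that condition.

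For first-order motion in finite dimension, growth conditions can be avoided. Steepest descent curves of convex functions have finite length [10, 18], so they can be traversed at unit speed in finite time. Algorithms for chasing nested convex bodies give lengths polynomial in the dimension [2, 6]; see also the recent preprint [8]. These results do not control the acceleration. With bounded force, a move of length $\ell$ from rest to rest takes time of order $\sqrt{\ell}$, and summable steps need not have summable square roots. Compressing the time axis of a convergent flow does not by itself give a force bound either, and a trajectory of Nesterov's flow can even have infinite length [23]. This leaves a basic question. Does a second-order system with limited force need any growth condition in order to settle in finite or fixed time?

We show that it needs none. Our main tool is a cutting-plane search that converges to an exact solution and whose $n$-th longest step is at most $22R\exp(-n/N_d)$, where $N_d=O(d^2\log 2d)$ and $R$ bounds the initial distance to the solutions (Theorem 3.1). From it we obtain a sampled controller for $x^{(m)}=u$, $\|u\|\le U$, that starts at rest and settles on every convex function by time
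$$C_m\,(d\log 2d)^{1-\frac1{2m}}\,(R/U)^{1/m}$$
along a $C^\infty$ trajectory (Theorem 4.1). The exponent of $d$ is optimal (Theorem 5.1). When $R$ is unknown, we determine exactly how fast the input bound must grow with the initial distance to allow fixed-time convergence (Theorems 4.2 and 5.2). To our knowledge, these are the first settling-time bounds for $m\ge2$ that hold, with bounded input, on all convex functions. For $m=1$ the bound has the same order as the length bound in [6], and we claim no improvement.

Several ingredients are borrowed. Volumes of a convex set padded at several scales are used for contextual search in [16]. The outer loop of Theorem 4.1, which follows the Gaussian barycenter of a padded set, comes from [6]. Our hard instances combine the coordinate-by-coordinate adversary of [11] with max-type functions as in [20]. Continuous-time lower bounds under a different normalization appear in [19], and an Osgood-type criterion for speed-limited motion to a known target appears in [1]. The main new ingredient is a hierarchy of rarely updated centers, together with an estimate showing that moving a coarse center undoes little of the progress made at finer scales.

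Section 2 fixes the model. Section 3 analyzes the cutting-plane search, and Section 4 turns it into finite-time and fixed-time dynamics. Section 5 contains the lower bounds.

## 2. PROBLEM SETTING

Let $B$ be the closed Euclidean unit ball of $\mathbb R^d$, let $B(c,r)=c+rB$, and let $|A|$ be the volume of $A$. The *direction* of $w\neq0$ is $w/\|w\|$, and the direction of $0$ is $0$. The symbol $C_m$ denotes positive constants depending only on $m$. For an integer $m\ge1$, we study
$$x^{(m)}(t)=u(t),\qquad x(0)=x_0,\qquad \dot x(0)=\dots=x^{(m-1)}(0)=0. \tag{2.1}$$
The main case is $m=2$, where $u$ is the force. A trajectory *settles at $\bar x$ by time $T$* if $x(t)=\bar x$ for all $t\ge T$.

A *direction field* is any map $g:\mathbb R^d\to\mathbb R^d$ with $\|g(x)\|\in\{0,1\}$. Its *cut* at $x$ is the set $\{y:\langle g(x),y-x\rangle\le0\}$. Let $S(g)$ be the intersection of all cuts. Let $E(g)$ be the set of Krasovskii equilibria, that is, the points $\bar x$ with $0\in\overline{\operatorname{conv}}\,g(B(\bar x,\delta))$ for every $\delta>0$. By separation,
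$$\bar x\notin E(g)\iff \exists\,\delta>0,\ v\in\mathbb R^d:\ \ \langle g(x),v\rangle\le-1\ \text{ for all }x\in B(\bar x,\delta). \tag{2.2}$$
Our dynamics reach $E(g)$ whenever $S(g)\ne\varnothing$. The next proposition shows what this means for standard problems.

**Proposition 2.1.** *In each of the following cases, every solution belongs to $S(g)$ and every point of $E(g)$ is a solution.*

1. *Minimize a convex $f:\mathbb R^d\to\mathbb R$ over a closed convex set $Q$ with nonempty interior, possibly $Q=\mathbb R^d$. Here $g(x)$ is the direction of an arbitrary subgradient if $x\in Q$, and of $x-\operatorname{proj}_Q(x)$ otherwise.*
2. *Minimize a continuous quasiconvex $f:\mathbb R^d\to\mathbb R$. Here $g=0$ at minimizers, and elsewhere $g(x)$ is a unit vector whose cut contains $\{y:f(y)<f(x)\}$.*
3. *Solve $F(x)=0$, where $F:\mathbb R^d\to\mathbb R^d$ is continuous and monotone. Here $g(x)$ is the direction of $F(x)$.*

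*Proof.* Solutions lie in every cut, by the subgradient and projection inequalities in (1), by definition in (2), and by monotonicity in (3).

Suppose that $\bar x$ is not a solution. In (3), $g$ is continuous and nonzero at $\bar x$, so $\bar x\notin E(g)$. In (1), and in (2) with $Q=\mathbb R^d$, choose $y\in\operatorname{int}Q$, with $f(y)<f(\bar x)$ if $\bar x\in Q$. Since $f$ is continuous and $Q$ is closed, there is $\delta>0$ such that, for every $x\in B(\bar x,\delta)$, we have $\|g(x)\|=1$ and the cut at $x$ contains $B(y,2\delta)$. In particular, it contains $y+(x-\bar x)+\delta g(x)$. Hence $\langle g(x),y-\bar x\rangle\le-\delta$, and (2.2) applies. □

Our upper bounds use *sampled controllers*. Such a controller reads $g(x(t))$ at an increasing sequence of times. From the readings so far, it chooses the next sampling time and the input until then. If the sampling times accumulate, the input is zero afterwards. The closed-loop trajectory is obtained by integration, so it exists and is unique for all the controllers constructed below.

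Our lower bounds allow much more information. A *causal controller* is any rule that assigns to each differentiable convex $f$ with a minimizer a solution $x_f$ of (2.1), with $u$ measurable and locally bounded, and that has the following property. If $f$ and $\tilde f$ coincide on a neighborhood of $x_f([0,t])$, then $x_f=x_{\tilde f}$ on $[0,t]$. This covers well-posed time-varying and hybrid feedback that uses values and derivatives of $f$ along the trajectory.

We use three known facts.

* **(F1)** For a log-concave probability density on $\mathbb R^d$, every half-space whose boundary contains the barycenter has probability at least $1/e$ [13], [17, Lemma 5.12].
* **(F2)** A Gaussian distribution with covariance $\Lambda^{-1}I$, conditioned on a convex body, has covariance at most $\Lambda^{-1}I$ [5].
* **(F3)** If $y^{(m-1)}$ is locally absolutely continuous on a half-line, then $\|\dot y\|_\infty\le L_m\|y\|_\infty^{1-1/m}\|y^{(m)}\|_\infty^{1/m}$ there, whenever both norms on the right are finite. The constant $L_m$ depends only on $m$. This is the Landau–Kolmogorov inequality [15]. It extends to vector-valued $y$ by taking scalar products with unit vectors.

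## 3. A CUTTING-PLANE SEARCH WITH FEW LONG STEPS

Cutting a convex set through its centroid reduces its volume. This alone does not control the steps, because the centroid of a long thin set can jump along the set. We therefore keep one center for each length scale and move it only after progress has been made at that scale.

We define the procedure $\mathrm{Search}(c,r)$ for $c=0$ and $r=1$. The general case is obtained by translation and by multiplying all lengths by $r$. Set
$$b=40d\log(4d+1),\qquad N_d=23db,\qquad \theta=\frac1{4d+1},\qquad r_j=2\exp(1-b^j)\quad(j\ge0).$$
Then $b>64$ and $r_0=2$. Put $x_0=c_0=0$.

The procedure stores a compact convex set $K$, initially $2B$. For each *level* $j\ge1$ created so far, it also stores a center $c_j$ and a number $V_j>0$. The following sets always refer to the currently stored data:
$$K_1=K,\qquad K_{j+1}=K_j\cap B(c_j,r_j),\qquad M_j=K_j+\tfrac12r_jB.$$
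To *reset* level $j$ means to set $c_j$ equal to the centroid of $M_j$ and $V_j$ equal to $|M_j|$. Level $j$ is *valid* if $|M_j|\ge\frac9{10}V_j$. Stage $k=1,2,\dots$ has three parts.

* **(a)** Let $i(k)$ be the smallest invalid level among $1,\dots,k-1$, and let $i(k)=k$ if there is none. Reset levels $i(k),\dots,k$ in this order. This creates level $k$.
* **(b)** Put $x_k=c_k$ and $\lambda_k=4r_{i(k)-1}$. Query $g_k=g(x_k)$.
* **(c)** If no point of $B$ lies in all the cuts at $x_1,\dots,x_k$, stop. Otherwise replace $K$ by $K\cap\{y:\langle g_k,y-x_k\rangle\le1/k\}$.

The number $\lambda_k$ will serve as an upper bound on the length of step $k$. A reset of one level is always followed by a reset of all deeper levels. Consequently, $M_j$ can only shrink between two stages at which level $j$ is reset. The analysis rests on two geometric lemmas.

**Lemma 3.1.** *Let $M\subseteq M'$ be convex bodies with $|M|\ge\frac9{10}|M'|$, and let $c$ be the centroid of $M'$. Then $c+\frac1{4d}(M-M)\subseteq M$.*

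*Proof.* Fix a unit vector $\xi$. Let $w$ be the width of $M$ in direction $\xi$, and let $s=\max_{y\in M}\langle\xi,y-c\rangle$. By comparison of support functions, it suffices to prove $s\ge w/(4d)$. By (F1),
$$|M\cap\{y:\langle\xi,y-c\rangle>0\}|\ge\left(\tfrac1e-\tfrac1{10}\right)|M'|\ge\tfrac14|M|.$$
Thus $s>0$, and we may assume $s<w$. Consider the homothety with ratio $1-s/w$ centered at a minimizer of $\langle\xi,\cdot\rangle$ on $M$. It maps $M$ into $M\cap\{y:\langle\xi,y-c\rangle\le0\}$. Hence $1-ds/w\le(1-s/w)^d\le3/4$. □

**Lemma 3.2.** *Suppose that level $j$ is valid. Then the following hold.*

1. *If $A\subseteq K_j$ is nonempty and has diameter at most $2r_j$, then $K_{j+1}$ contains a translate of $\theta A$. In particular, $K_{j+1}\ne\varnothing$.*
2. *If $K_j$ contains a ball of radius $8dr_j$, then $B(c_j,3r_j)\subseteq K_j$.*

*Proof.* Put $\gamma=1/(4d)$, so that $\theta=\gamma/(1+\gamma)$. Apply Lemma 3.1 to $M_j$ and to the set $M_j$ as it was at the last reset. This gives
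$$c_j+\gamma(M_j-M_j)\subseteq M_j. \tag{3.1}$$
In particular, $c_j\in M_j$.

(1): Fix $y\in A$. By (3.1), $c_j+\gamma(c_j-y)=y'+w$ for some $y'\in K_j$ and $\|w\|\le r_j/2$. For $a\in A$, the point
$$(1-\theta)y'+\theta a=c_j+\theta(a-y)-(1-\theta)w$$
belongs to $K_j$ by convexity. Its distance from $c_j$ is at most $2\theta r_j+r_j/2\le r_j$, since $\theta\le1/5$. Hence $(1-\theta)y'+\theta A\subseteq K_{j+1}$.

(2): We have $M_j-M_j\supseteq16dr_jB$, so (3.1) gives $B(c_j,4r_j)\subseteq K_j+\frac12r_jB$. Subtracting $r_j/2$ from the support functions of both sides proves the claim. □

We can now prove the central estimate.

**Theorem 3.1** (Geometric decay of the sorted steps)**.** *For every direction field $g$, the procedure $\mathrm{Search}(c,r)$ is well defined. Its queries lie in $B(c,4r)$ and satisfy $\|x_k-x_{k-1}\|\le\lambda_k\le8r$, where $x_0=c$. Moreover, the following hold.*

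1. *For $0<\rho\le8r$,*
$$\#\{k:\lambda_k\ge\rho\}\le N_d\left(1+\log\frac{8r}{\rho}\right). \tag{3.2}$$
*In particular, the $n$-th largest of the numbers $\lambda_k$ is at most $8r\,e^{1-n/N_d}$.*
2. *Either the procedure stops with finitely many cuts whose intersection is disjoint from $B(c,r)$, or it runs forever and $x_k$ converges to a point of $E(g)$. The second alternative holds if $S(g)$ meets $B(c,r)$.*

*Proof.* Let $c=0$ and $r=1$. As long as the procedure has not stopped, $K\ne\varnothing$. Whenever a level $j>1$ is about to be reset, level $j-1$ is valid, so $K_j\ne\varnothing$ by Lemma 3.2(1). Thus all centroids exist. Also, levels $1,\dots,k$ are all valid at the $k$-th query.

At that query, for $0\le j<k$, we have $x_k\in M_k$ and $K_k\subseteq B(c_j,r_j)$. Therefore
$$\|x_k-c_j\|\le2r_j\qquad(0\le j\le k). \tag{3.3}$$
In particular, $\|x_k\|\le4$. The center $c_{i(k)-1}$ does not change at stage $k$, so (3.3) gives $\|x_k-x_{k-1}\|\le4r_{i(k)-1}=\lambda_k$.

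(1): Let $n_j=\#\{k:i(k)=j\}$. Fix $j\ge1$ and follow the stored number $V_j$. At each reset, $M_j$ contains a ball of radius $r_j/2$ and lies in a ball of radius $2r_{j-1}$. Hence all values of $\log V_j$ lie in an interval of length $d\log(4r_{j-1}/r_j)$. After its creation at stage $j$, the number $V_j$ changes only at stages $k>j$ with $i(k)\le j$. There are two cases.

*Case 1:* $i(k)=j$. Level $j$ was invalid, so $\log V_j$ decreases by at least $\log(10/9)>1/10$.

*Case 2:* $i(k)=i<j$. Let "old" and "new" refer to queries $k-1$ and $k$. The centers $c_1,\dots,c_{i-1}$ are unchanged, so
$$K_j^{\rm new}\subseteq K_i^{\rm new}\subseteq K_i^{\rm old},\qquad \operatorname{diam}K_j^{\rm new}\le2r_{j-1}.$$
All levels were valid at query $k-1$. We may therefore apply Lemma 3.2(1) to the old data at levels $i,\dots,j-1$ in turn. It follows that $K_j^{\rm old}$ contains a translate of $\theta^{j-i}K_j^{\rm new}$. Then $M_j^{\rm old}$ contains a translate of $\theta^{j-i}M_j^{\rm new}$, and
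$$\theta^{(j-i)d}\,V_j^{\rm new}\le|M_j^{\rm old}|\le V_j^{\rm old}.$$
Thus $\log V_j$ increases by at most $(j-i)d\log(4d+1)=(j-i)b/40$. Note that this bound does not involve the ratio $r_i/r_j$.

Sum these changes over finitely many stages and pass to the limit. Allowing for the possibility $i(j)=j$, we obtain
$$n_j\le1+10d\log\frac{4r_{j-1}}{r_j}+\frac b4\sum_{i<j}(j-i)n_i\le11d\,b^j+\frac b4\sum_{i<j}(j-i)n_i.$$
Since $\frac b4\sum_{l\ge1}l\,b^{-l}=\frac{b^2}{4(b-1)^2}\le\frac12$, induction gives $n_j\le22d\,b^j$. Hence
$$n_1+\dots+n_j\le23d\,b^j=N_d\,b^{j-1}. \tag{3.4}$$
Given $\rho\in(0,8]$, choose $j\ge1$ with $4r_j<\rho\le4r_{j-1}$. Then $\lambda_k\ge\rho$ implies $i(k)\le j$, while $b^{j-1}\le1+\log(8/\rho)$. So (3.2) follows from (3.4).

(2): The procedure cannot stop if $S(g)$ meets $B$. Suppose that it runs forever. By (1), the steps are summable, so $x_k$ converges to some $\bar x$. By compactness, some $z\in B$ lies in the cuts at all the points $x_k$.

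Assume that $\bar x\notin E(g)$. By (2.2), there are $v$ and $k_0\ge1$ such that $\langle g_k,v\rangle\le-1$ for $k\ge k_0$. Put $s=1/(k_0(\|v\|+1))$ and consider the ball $D=z+s(v+B)$. Its points are within distance $1/k_0$ of $z$. Thus they belong to $2B$ and satisfy the inequalities imposed in (c) for $k<k_0$. They also satisfy those for $k\ge k_0$, because $\langle g_k,w\rangle\le0$ for $w\in v+B$. Therefore $K$ contains the ball $D$ of radius $s$ at every stage.

Since $r_j/r_{j-1}$ decays doubly exponentially, we can fix $j$ with
$$r_{j-1}\le s,\qquad \theta^{j-1}r_{j-1}\ge8dr_j.$$
At any query $k\ge j$, apply Lemma 3.2(1) at levels $1,\dots,j-1$ to a ball of radius $r_{j-1}$ inside $D$. We find that $K_j$ contains a ball of radius $8dr_j$. By Lemma 3.2(2), $B(c_j,3r_j)\subseteq K$ at every such query.

By (3.4), $c_j$ is eventually constant. For large $k$, the point $x_k+r_jg_k$ lies in $B(c_j,3r_j)$ by (3.3), so it still belongs to $K$ at query $k+1$. Since $\|g_k\|=1$, part (c) gives $r_j\le1/k$ for all large $k$. This is a contradiction. □

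The long steps may occur arbitrarily late, so Theorem 3.1 does not assert linear convergence in $k$. The time needed to perform the steps, however, does not depend on their order.

## 4. FIXED-TIME DYNAMICS OF SECOND AND HIGHER ORDER

Fix a $C^\infty$ function $\varphi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. A *move* from $p$ to $q$, starting at time $t'$ and lasting $\tau>0$, is
$$x(t)=p+\varphi\!\left(\frac{t-t'}{\tau}\right)(q-p),\qquad u(t)=\frac1{\tau^m}\,\varphi^{(m)}\!\left(\frac{t-t'}{\tau}\right)(q-p). \tag{4.1}$$
All our controllers concatenate such moves. We first show that the search can be completed within any prescribed time, with all derivatives bounded at once.

**Lemma 4.1.** *There are constants $A_1,A_2,\dots$, depending only on $\varphi$, with the following property. For all $c\in\mathbb R^d$ and $r,T>0$, there is a sampled controller, starting at rest at $c$, whose trajectory for every direction field $g$ is $C^\infty$ and satisfies*
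$$\|x^{(l)}(t)\|\le A_l\,r\,(N_d/T)^l\qquad\text{for all }l\ge1. \tag{4.2}$$
*By time $T$, either it has settled at a point of $E(g)$, or it has returned to rest at $c$ with finitely many cuts whose intersection is disjoint from $B(c,r)$.*

*Proof.* Run $\mathrm{Search}(c,r)$. Put $s_k=1+\log(8r/\lambda_k)\ge1$, and move from $x_{k-1}$ to $x_k$ in time
$$\tau_k=\frac{T}{4N_d\,s_k^2}.$$
Both $x_k$ and $\tau_k$ are known before the move starts. By Theorem 3.1(1), the $n$-th smallest of the numbers $s_k$ is at least $\max\{1,n/N_d\}$. Hence
$$\sum_k\tau_k\le\frac T{4N_d}\int_0^\infty\min\{1,N_d^2/s^2\}\,ds=\frac T2.$$
During move $k$, (4.1) gives
$$\|x^{(l)}\|\le8r\,\|\varphi^{(l)}\|_\infty\,(4N_d/T)^l\,e^{1-s_k}s_k^{2l}. \tag{4.3}$$
This is (4.2) with $A_l=8\cdot4^l\|\varphi^{(l)}\|_\infty\sup_{s\ge1}e^{1-s}s^{2l}$.

If the search stops, return to $c$ in time $T/2$. This move has length at most $4r$, so it also satisfies (4.2). Otherwise, $x(t)$ tends to a point of $E(g)$ as $t\uparrow\sum_k\tau_k$. Since $s_k\to\infty$, all its derivatives tend to zero by (4.3). The constant extension is therefore $C^\infty$. □

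Taking $c=x_0$ and $r=R$ already gives a settling time $C_mN_d(R/U)^{1/m}$. To obtain the right power of $d$, we use Lemma 4.1 only on very small balls and choose their centers as in [6].

**Theorem 4.1** (Exact convergence with bounded input)**.** *Let $m,d\ge1$ and $R,U>0$. There is a sampled controller for (2.1) whose trajectory, for every direction field $g$, is $C^\infty$ and satisfies $\|u(t)\|\le U$. By time*
$$T=C_m\,(d\log2d)^{1-\frac1{2m}}\,(R/U)^{1/m}, \tag{4.4}$$
*either it has settled at a point of $E(g)$, or it has returned to rest at $x_0$ with finitely many cuts whose intersection is disjoint from $B(x_0,R)$. In particular, for every problem in Proposition 2.1 that has a solution in $B(x_0,R)$, it settles at a solution by time $T$.*

*Proof.* After translating and rescaling space and time, we may assume $x_0=0$ and $R=U=1$. Put
$$r=(2d)^{-4m},\qquad \Lambda=d\log(2/r),\qquad T'=N_d(A_mr)^{1/m}.$$
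Then $1\le\Lambda\le5md\log2d$ and $T'\le C_m/d$.

Start with $H_1=B$. In round $n$, set
$$W_n=H_n+rB,\qquad Z_n=\int_{W_n}e^{-\Lambda\|y\|^2/2}\,dy.$$
Let $\nu_n$ be the probability measure with density $Z_n^{-1}e^{-\Lambda\|y\|^2/2}$ on $W_n$, and let $z_n$ be its barycenter. Note that $z_1=0$. Move to $z_n$ and apply Lemma 4.1 with parameters $z_n,r,T'$, for which (4.2) gives $\|u\|\le1$. If that controller settles, we are done. Otherwise, let $H_{n+1}$ be the intersection of $H_n$ with the cuts it returns. If $H_{n+1}=\varnothing$, move back to $0$ and stop. Each *outer* move, that is, each move not made by Lemma 4.1, is given duration $(\|\varphi^{(m)}\|_\infty\ell)^{1/m}$, where $\ell$ is its length. Thus $\|u\|\le1$ throughout.

We first count the rounds. Each $W_n$ lies in $2B$ and contains a ball of radius $r$. Therefore
$$\log(Z_1/Z_n)\le d\log(2/r)+2\Lambda=3\Lambda. \tag{4.5}$$
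If round $n+1$ takes place, then $H_{n+1}\cap B(z_n,r)=\varnothing$, so $z_n\notin W_{n+1}$. By separation and (F1), $Z_{n+1}\le(1-1/e)Z_n$. Hence there are at most $1+7\Lambda\le8\Lambda$ rounds.

Next, we bound the outer moves. Let $\psi(\xi)=\log\int e^{\langle\xi,y-z_n\rangle}d\nu_n(y)$. Then $\psi(0)=0$ and $\nabla\psi(0)=0$. The Hessian of $\psi$ is the covariance of a Gaussian distribution with covariance $\Lambda^{-1}I$ conditioned on $W_n$. So (F2) gives $\psi(\xi)\le\|\xi\|^2/(2\Lambda)$. By Jensen's inequality and $\nu_{n+1}\le(Z_n/Z_{n+1})\nu_n$,
$$\langle\xi,z_{n+1}-z_n\rangle\le\frac{\|\xi\|^2}{2\Lambda}+\log\frac{Z_n}{Z_{n+1}}.$$
Taking $\xi=\Lambda(z_{n+1}-z_n)$ and using (4.5), we obtain $\sum_n\|z_{n+1}-z_n\|^2\le6$. The final return, if it occurs, has length at most $2$. Thus there are at most $8\Lambda$ outer moves, and their squared lengths sum to at most $10$.

By Hölder's inequality, the total time is at most
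$$\|\varphi^{(m)}\|_\infty^{1/m}\,10^{\frac1{2m}}\,(8\Lambda)^{1-\frac1{2m}}+8\Lambda T'.$$
Since $\Lambda\le5md^2$, we have $\Lambda T'\le C_m\Lambda^{1/2}\le C_m\Lambda^{1-\frac1{2m}}$. This proves (4.4). The last assertion follows from Proposition 2.1. □

We now remove the knowledge of $R$. A settling time independent of $x_0$ forces the input to grow with the initial distance. For a nondecreasing function $\Gamma:[0,\infty)\to(0,\infty)$, define
$$I_m(\Gamma)=\int_1^\infty\left(\frac{s}{\Gamma(s)}\right)^{1/m}\frac{ds}{s}.$$

**Theorem 4.2** (Fixed-time convergence)**.** *Suppose that $I_m(\Gamma)<\infty$. There is a sampled controller for (2.1), depending only on $m$, $d$ and $\Gamma$, with the following property. For every $x_0$ and every direction field with $S(g)\ne\varnothing$, the trajectory is $C^\infty$, satisfies $\|u(t)\|\le\Gamma(\operatorname{dist}(x_0,S(g)))$, and settles at a point of $E(g)$ by time*
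$$C_m\,(d\log2d)^{1-\frac1{2m}}\left(\Gamma(0)^{-1/m}+I_m(\Gamma)\right). \tag{4.6}$$
*In particular, for every problem in Proposition 2.1 with nonempty solution set $X^*$, it settles at a solution by this time, with $\|u(t)\|\le\Gamma(\operatorname{dist}(x_0,X^*))$.*

*Proof.* In phase $n=0,1,\dots$, apply Theorem 4.1 with radius $R_n=2^n$ and input bound $U_n$, where $U_0=\Gamma(0)$ and $U_n=\Gamma(2^{n-1})$ for $n\ge1$. Start the next phase only if the second alternative of that theorem occurs.

Phase $n\ge1$ is reached only if $\operatorname{dist}(x_0,S(g))\ge2^{n-1}$. This proves the input bound and shows that some phase settles at a point of $E(g)$. For the time bound, the terms $(R_n/U_n)^{1/m}$ with $n=0,1$ sum to at most $3\Gamma(0)^{-1/m}$. For $n\ge2$, monotonicity of $\Gamma$ gives
$$\left(\frac{R_n}{U_n}\right)^{1/m}\le\frac{4}{\log2}\int_{2^{n-2}}^{2^{n-1}}\left(\frac s{\Gamma(s)}\right)^{1/m}\frac{ds}s.$$
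Summing (4.4) over the phases proves (4.6). The last assertion follows from Proposition 2.1. □

**Example 4.1** (One tuning for all problems)**.** Let $m=2$ and $\Gamma(s)=\beta(1+s)\log^p(e+s)$ with $\beta>0$ and $p\ge0$. Then $I_2(\Gamma)<\infty$ exactly when $p>2$. In that case, (4.6) is at most $C(p)(d\log2d)^{3/4}\beta^{-1/2}$, so $\beta$ can be chosen to meet any deadline. The same controller meets that deadline for the ridge regression problem of [21], for all data and all regularization parameters, including zero. It also does so for the lasso, for solvable linear programs with a full-dimensional feasible set, and for unconstrained bilinear games with a saddle point.

**Remark 4.1** (Continuous feedback does not suffice)**.** Let $f_0=\operatorname{dist}(\cdot,B)^2$ and $f_\pm^\varepsilon=f_0+\varepsilon\|\cdot\mp e_1\|^2$, where $e_1$ is the first coordinate vector. The unique minimizer of $f_\pm^\varepsilon$ is $\pm e_1$, and $\nabla f_\pm^\varepsilon\to\nabla f_0$ locally uniformly as $\varepsilon\downarrow0$. Consider a differential equation with a fixed initial state, whose right-hand side is a fixed continuous function of $t\in[0,T]$, the state and $\nabla f(x)$. If it has a unique solution on $[0,T]$ for $f_0$, then, by continuous dependence [14, Chapter I], the positions at time $T$ for $f_+^\varepsilon$ and $f_-^\varepsilon$ have the same limit. So it cannot settle by time $T$ on all these functions. This is why we leave the class of continuous dynamics studied in [21, 24].

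## 5. LOWER BOUNDS

This section shows that the power of $d$, the integral condition and the geometric form of the decay are all sharp. The first result already holds for smooth strongly convex functions, provided that no bound is imposed on the condition number.

**Theorem 5.1** (Optimality of the exponent)**.** *Let $m\ge1$, $d\ge2$ and $R,U>0$. There is a finite family of $C^\infty$ strongly convex functions, with Lipschitz gradients and minimizers in $B(x_0,R)$, that has the following property. For every causal controller with $\|u\|\le U$, the first time at which the trajectory reaches the minimizer, averaged over the family, is at least*
$$\frac1{192}\,d^{1-\frac1{2m}}\,(R/U)^{1/m}.$$

*Proof.* Assume $x_0=0$ and $R=U=1$. Put
$$J=\lfloor d/2\rfloor,\qquad h=\frac1{8m\sqrt d},\qquad \tau=\left(\frac{m!\,h}4\right)^{1/m},\qquad T_0=J\tau,\qquad D=\frac{T_0^m}{m!}.$$
Every trajectory stays in $DB$ on $[0,T_0]$. Let $P_ix\in\mathbb R^2$ consist of coordinates $2i-1$ and $2i$ of $x$, and let $G=\{h,2h,\dots,4mh\}^2$. Set $\varepsilon=h/(8(D+1))$ and $\eta=\varepsilon^Jh/8$. For $a=(a_1,\dots,a_J)\in G^J$, define
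$$q_a(x)=\max_{1\le i\le J}\varepsilon^i\|P_ix-a_i\|,\qquad f_a=q_a*\chi+\eta\|\cdot\|^2,$$
where $\chi$ is an even $C^\infty$ probability density supported in $\frac\eta2B$. The function $q_a$ is convex and $1$-Lipschitz. Hence $f_a$ is $C^\infty$ and strongly convex, with Lipschitz gradient. We record three properties.

First, $q_a$ vanishes at a point of norm at most $4mh\sqrt d=1/2$, so $\min f_a\le\eta/2+\eta/4<\eta$. By Jensen's inequality, $f_a\ge q_a+\eta\|\cdot\|^2$. The minimizer $x_a^*$ therefore satisfies
$$\|x_a^*\|<1,\qquad \|P_ix_a^*-a_i\|<h/8\quad(1\le i\le J). \tag{5.1}$$

Second, suppose that $\|x\|\le D$ and $\|P_lx-a_l\|>h/4$. On $B(x,h/8)$, the $l$-th term of $q_a$ exceeds $\varepsilon^lh/8$, whereas each later term is at most $\varepsilon^{l+1}(D+1)=\varepsilon^lh/8$. Since $\eta/2\le h/16$,
$$\text{the restriction of }f_a\text{ to }B(x,h/16)\text{ depends only on }a_1,\dots,a_l. \tag{5.2}$$

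Third, let $\pi:\mathbb R\to\mathbb R^2$ be a polynomial curve of degree less than $m$. Consider the $16m^2$ open squares of side $h$ centered at the points of $G$. They are separated by $4m-1$ lines in each coordinate direction. To pass from one square to another, a nonconstant coordinate of $\pi$ must take the value defining one of these lines, and it does so at most $m-1$ times per line. Thus $\pi$ meets at most $2(4m-1)(m-1)+1\le8m^2$ squares. Consequently,
$$\text{at least half of the points of }G\text{ are at distance at least }h/2\text{ from }\pi(\mathbb R). \tag{5.3}$$

Now choose $a$ uniformly from $G^J$, and let $x(\cdot)$ be the trajectory for $f_a$. Put $t_0=0$ and
$$t_i=\min\Big\{T_0,\ \inf\{t\ge t_{i-1}:\|P_ix(t)-a_i\|\le h/4\}\Big\}.$$
By (5.1), the minimizer is not reached before $t_J$. Every $t\in[0,t_i)$ lies in some $[t_{l-1},t_l)$ with $l\le i$, and then (5.2) applies at $x(t)$. By causality and continuity, the time $t_i$ and the trajectory on $[0,t_i]$ depend only on $a_1,\dots,a_i$.

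Let $\pi$ be the Taylor polynomial of degree $m-1$ of $P_ix$ at $t_{i-1}$. It depends only on $a_1,\dots,a_{i-1}$. Call $i$ *slow* if $\operatorname{dist}(a_i,\pi(\mathbb R))\ge h/2$. By (5.3), this has probability at least $1/2$. For $t_{i-1}\le t<t_{i-1}+\tau$, Taylor's formula gives
$$\|P_ix(t)-\pi(t)\|<\tau^m/m!=h/4.$$
Hence $t_i\ge\min\{T_0,t_{i-1}+\tau\}$ whenever $i$ is slow. It follows that $t_J$ is at least $\tau$ times the number of slow indices, so its mean is at least $J\tau/2$. Finally, $J\ge d/3$ and $\tau\ge d^{-1/(2m)}/32$. □

Since the family does not depend on the controller, the same bound holds in expectation for randomized controllers. We next prove the converse of Theorem 4.2.

**Theorem 5.2** (Necessity of the integral condition)**.** *Let $m,d\ge1$, let $T<\infty$, and let $\Gamma:[0,\infty)\to(0,\infty)$ be nondecreasing. Suppose that, for every differentiable convex $f$ with a minimizer, a causal controller starting from $x_0$ reaches a minimizer by time $T$ with $\|u\|\le\Gamma(\operatorname{dist}(x_0,\arg\min f))$. Then $I_m(\Gamma)<\infty$.*

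*Proof.* Assume $x_0=0$. For $n\ge0$, let
$$f_n(x)=-\langle e_1,x\rangle+\operatorname{dist}(x,2^nB)^2.$$
Its unique minimizer is $(2^n+\frac12)e_1$. Let $y_n$ be the trajectory for $f_n$, and let $t_n\le T$ be the first time at which $\|y_n\|=2^n$. Since $f_n=f_{n+1}$ on $2^nB$, causality and continuity give $y_{n+1}=y_n$ on $[0,t_n]$. In particular, $t_n<t_{n+1}$.

Extend $y_n$ by zero to negative times. On $(-\infty,t_n]$ we have $\|y_n\|\le2^n$ and $\|y_n^{(m)}\|\le\Gamma(2^{n+1})$. By (F3), the speed on this half-line is at most $L_m2^{n(1-1/m)}\Gamma(2^{n+1})^{1/m}$. For $n\ge1$, the trajectory travels at least $2^{n-1}$ between $t_{n-1}$ and $t_n$. Therefore
$$t_n-t_{n-1}\ge\frac1{2L_m}\left(\frac{2^n}{\Gamma(2^{n+1})}\right)^{1/m}\ge\frac1{8L_m}\int_{2^{n+1}}^{2^{n+2}}\left(\frac s{\Gamma(s)}\right)^{1/m}\frac{ds}s.$$
The left-hand sides sum to at most $T$, and the conclusion follows. □

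The last result covers plants other than integrator chains. One may think of $\omega(\rho)$ as the time that a plant needs to travel a distance $\rho$ from rest to rest.

**Proposition 5.1.** *Let $\omega:[0,\infty)\to[0,\infty)$ be nondecreasing and concave with $\omega(0)=0$, and let $d\ge1$. The following are equivalent.*

1. *$\int_0^1\omega(\rho)\,d\rho/\rho<\infty$.*
2. *There is a deterministic rule, starting at $x_0=0$ and choosing queries from previously observed subgradient directions, such that, for every convex $f:\mathbb R^d\to\mathbb R$ with a minimizer in $B$, the queries converge to a minimizer and $\sum_k\omega(\|x_k-x_{k-1}\|)<\infty$.*

*Proof.* Suppose that (1) holds. By Theorem 3.1 and Proposition 2.1, $\mathrm{Search}(0,1)$ converges to a minimizer, and its cost is at most
$$\sum_{n\ge1}\omega(8e^{1-n/N_d})\le N_d\int_0^{8e}\omega(\rho)\,\frac{d\rho}\rho<\infty.$$

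Conversely, apply a rule as in (2) to the functions $|\langle e_1,x\rangle-a|$. We construct nested closed intervals $\mathcal I_j$ of length $\ell_j=4^{-j}/2$ and indices $k_j$ with two properties. The queries up to $x_{k_j}$ are the same for all $a\in\mathcal I_j$ and have first coordinates outside $\mathcal I_j$. Moreover, the first coordinate of $x_{k_j}$ is at distance at least $\ell_j$ from $\mathcal I_j$.

Start with $\mathcal I_0=[1/2,1]$ and $k_0=0$. As long as the first coordinates stay outside $\mathcal I_j$, the answers do not depend on $a\in\mathcal I_j$. Since the rule converges when $a$ is the midpoint, there is a first index $k_{j+1}>k_j$ at which the first coordinate lies in $\mathcal I_j$. By monotonicity and subadditivity of $\omega$, the steps between $k_j$ and $k_{j+1}$ cost at least $\omega(\ell_j)$. Let $\mathcal I_{j+1}$ be an end quarter of $\mathcal I_j$ farthest from this coordinate. Both properties are preserved.

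For $a\in\bigcap_j\mathcal I_j$, we obtain $\sum_j\omega(4^{-j}/2)<\infty$, which is equivalent to (1). □

## 6. CONCLUSION

In finite dimension, convexity and the existence of a minimizer suffice for a force-limited second-order system to settle exactly. The optimal worst-case time is $d^{3/4}\sqrt{R/U}$, up to a factor of order $(\log2d)^{3/4}$ that we have not removed. Fixed-time convergence from every rest position is possible precisely when the force bound satisfies $I_2(\Gamma)<\infty$.

These results describe what gradient feedback can achieve in principle. The controllers use exact measurements, exact volumes and centroids, and sampling times that accumulate at the settling time. We prove convergence, and make no claim about Lyapunov stability or the efficiency of a discretization. It remains open whether comparable bounds can be attained by a simple discontinuous differential equation, and how they change under measurement noise.
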